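# REGION OF INTEREST TOMOGRAPHY OF FUNCTIONS THAT ARE PIECEWISE CONSTANT OUTSIDE THE REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar region of interest (ROI) tomography with continuous data and a bounded convex ROI. The unknown function is integrable and compactly supported. It is arbitrary inside the ROI and piecewise constant outside, with unknown values and unknown edges. We prove that the data determine such functions if and only if the ROI is not an ellipse. The uniqueness part also holds for piecewise polynomial exteriors. For a disk we find all null functions with piecewise constant exterior. Their edges are algebraic curves, and they need not be radial. It follows that, for every bounded convex ROI, uniqueness holds among functions with a polygonal (for instance Haar) piecewise constant exterior, and among square integrable functions whose exterior is a convex body of known constant density and unknown shape.

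## 1. INTRODUCTION

This article concerns the *interior problem* of tomography. The integrals $Rf(\ell)$ of a function $f$ are measured on the lines $\ell$ that meet a *region of interest* (ROI) $\Omega\subset\mathbb R^2$. In general these data do not determine $f$ [12, VI.4], so prior information is needed.

Klann, Quinto and Ramlau [11, Theorem 2.2] proved that ROI data determine a compactly supported integrable function that is piecewise constant (PC) *inside* $\Omega$, whatever it is outside. Their algorithm, like that of Niinimäki, Siltanen and Kolehmainen [13], divides the work in the opposite way. It resolves the ROI finely and describes the exterior by few wavelets. This suggests exchanging the two regions in the theorem:

*Do ROI data determine a function that is PC outside the ROI and arbitrary inside?*

We say that $f$ is *piecewise polynomial outside* $\Omega$ if

$$f(x)=\sum_{n=1}^N p_n(x)\chi_{\Omega_n}(x)\qquad\text{for almost every }x\notin\Omega. \tag{1.1}$$

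Here the $p_n$ are polynomials, and each $\Omega_n$ is a bounded set whose boundary lies in finitely many rectifiable curves. If the $p_n$ are constants, $f$ is *PC outside* $\Omega$. None of $N$, $p_n$, $\Omega_n$ is assumed known.

For bounded open convex $\Omega$, the answer is yes unless $\Omega$ is an ellipse (Theorem 2.2). If $\Omega$ is a polygon, it is enough to have (1.1) in an arbitrarily thin strip across $\Omega$ (Corollary 2.7). The exceptional case includes the circular ROI used in [11], so we treat it completely for PC exteriors: Theorem 4.1 lists all the null functions. From the list we obtain uniqueness for Haar exteriors and, among square integrable functions, for homogeneous convex exteriors of known density (Corollaries 5.2 and 5.4).

We now review related work. The standard uniqueness theorems put the prior information inside the ROI. The function is known on a subregion in [6], PC in [11, 16], and piecewise polynomial in [15]; see [10] for stability. Ilmavirta and Mönkkönen [9] need only that $f$ solve some constant coefficient differential equation on an open part of the ROI.

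The closest articles are [14], [8] and [3, 4]. Wang and Kudo [14] use information outside the ROI, but they need the *values* of $f$ along suitable lines there. Hägg [8] uses the support. He proves that a nonzero null function with compact support in an open convex set $D$ exists exactly when an ellipse fits between $\overline\Omega$ and $D$. Thus support information alone cannot give uniqueness for a small ROI in a large body. Boman [3, 4] shows that if a nonzero distribution is supported in a convex body, and its Radon transform is supported on the tangent hyperplanes, then the body is an ellipsoid. Our results need no known values, no bound on the support, and no structure inside the ROI. To our knowledge, no earlier uniqueness theorem for the interior problem dispenses with all three.

The proof starts from a known tool, the relation between ROI data and Hilbert transforms along lines [6, 7]. The new step is to observe that, when the exterior is piecewise polynomial, the square of a derivative of a null function is rational on each line. It follows that the square of a mixed derivative is a rational function of two variables, and its branch curve must be a conic.

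Section 2 contains the uniqueness theorem. Section 3 sets up the circular case, and Section 4 describes its null functions. Examples and consequences are in Section 5, and conclusions are in Section 6.

## 2. UNIQUENESS AND NONUNIQUENESS FOR PIECEWISE CONSTANT EXTERIORS

Throughout, $\Omega$ is nonempty, bounded, open and convex. An *ellipse* is an open set bounded by an elliptic curve in the elementary sense, that is, an affine image of the open unit disk $B$. We put $\rho(x)=1-x_1^2-x_2^2$. The space $L^1_c$ consists of the real-valued integrable functions with compact support. A *null function* for $\Omega$ is an $f\in L^1_c$ with $Rf(\ell)=0$ for almost every line $\ell$ meeting $\Omega$.

**Example 2.1.** For $h>0$ let

$$f_h=\chi_{\{|x|^2<1+h^2\}}-\frac2\pi\Big(\arctan\frac{\sqrt\rho}{h}+\frac h{\sqrt\rho}\Big)\chi_B .$$

Suppose a line cuts $B$ in a chord of length $2\delta$. Differentiating in $h$, one checks that

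$$\int_{-\delta}^{\delta}\arctan\frac{\sqrt{\delta^2-t^2}}h\,dt=\pi\big(\sqrt{\delta^2+h^2}-h\big).$$

Hence the integral of $f_h$ over the line is $2\sqrt{\delta^2+h^2}-2(\sqrt{\delta^2+h^2}-h)-2h=0$. For $h\ne h'$, the function $h'f_h-hf_{h'}$ is therefore a nonzero bounded null function that is PC outside $B$. Affine maps carry it to any ellipse.

No other convex ROI admits such an example.

**Theorem 2.2.** *Suppose $\Omega\subset\mathbb R^2$ is not an ellipse. If $f_1,f_2\in L^1_c$ are piecewise polynomial outside $\Omega$ and $Rf_1=Rf_2$ on almost every line meeting $\Omega$, then $f_1=f_2$ almost everywhere. If $\Omega$ is an ellipse, this fails even for bounded functions that are PC outside $\Omega$.*

We prove a stronger statement. For a line $\ell=x_0+\mathbb Re$ with $|e|=1$, write $f_\ell(t)=f(x_0+te)$, and let $(\alpha,\beta)$ be the parameter interval of $\ell\cap\Omega$. A line meeting $\Omega$ is *$k$-regular* for $f$ if, outside $(\alpha,\beta)$, the function $f_\ell$ agrees almost everywhere with a piecewise polynomial of degree less than $k$ with finitely many pieces. By Crofton's formula, almost every line meets a rectifiable curve in a finite set. So under (1.1), almost every line meeting $\Omega$ is $k$-regular for one fixed $k$.

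**Theorem 2.3.** *Let $f\neq0$ be a null function for $\Omega\subset\mathbb R^2$, and let $\mathcal G$ be a set of $k$-regular lines of positive measure. Then there is an ellipse $E\supset\Omega$ such that $\ell\cap E=\ell\cap\Omega$ for almost every $\ell\in\mathcal G$.*

*Proof of Theorem 2.2.* If $f_1-f_2\ne0$, apply Theorem 2.3 to it, with $\mathcal G$ of full measure among the lines meeting $\Omega$. If $E\neq\Omega$, then $E\setminus\overline\Omega$ is open and nonempty. The lines meeting both this set and $\Omega$ have positive measure, which is a contradiction. The last assertion is Example 2.1. $\square$

The proof of Theorem 2.3 uses three lemmas. The first is a complex form of the Hilbert transform relation of [6, 7]. We state it for line integrals in $\mathbb R^d$, $d\ge2$. Let

$$T=\Omega\cup\{a+ib:\ a,b\in\mathbb R^d,\ b\ne0,\ (a+\mathbb Rb)\cap\Omega\neq\emptyset\}\subset\mathbb C^d .$$

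This set is open and star-shaped about every point of $\Omega$. Put

$$C_\ell(\tau)=\frac1{\pi i}\int_{\mathbb R}\frac{f_\ell(t)}{t-\tau}\,dt .$$

**Lemma 2.4.** *If $f$ is a null function for $\Omega$, there is a holomorphic function $F$ on $T$ with the following properties.*

1. *For every unit vector $e$ and almost every line $\ell=x_0+\mathbb Re$ meeting $\Omega$,*
$$F_\ell(\tau):=F(x_0+\tau e)=\operatorname{sgn}(\operatorname{Im}\tau)\,C_\ell(\tau),\qquad\tau\notin\mathbb R. \tag{2.1}$$
2. *$F(\bar\zeta)=\overline{F(\zeta)}$, and $\operatorname{Re}F(\cdot+i\varepsilon e)\to f$ in $L^1(\Omega+\mathbb Re)$ as $\varepsilon\downarrow0$. In particular $F=f$ almost everywhere in $\Omega$.*
3. *If $f\ne0$ and $L\neq0$ is a constant coefficient differential operator, then $LF\not\equiv0$ on $\Omega$.*

*Proof.* For $b\ne0$ define

$$F_0(a,b)=\frac1{\pi i}\int\frac{f(a+tb)}{t-i}\,dt .$$

Locally in $(a,b)$ the variable $t$ runs over a bounded interval. Hence $b\mapsto F_0(\cdot,b)$ is continuous with values in $L^1_{\rm loc}$. Since $1+it=i(t-i)$, we have in the sense of distributions

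$$(\partial_{a_j}+i\partial_{b_j})F_0=\frac1\pi\,\partial_{a_j}\int f(a+tb)\,dt .$$

The right side vanishes on $T\setminus\Omega$. So $F_0$ agrees there almost everywhere with a holomorphic function $F$. By the continuity in $b$, they agree for *every* $b\ne0$ and almost every admissible $a$. Take $b=\varepsilon e$ with $\varepsilon\neq0$ rational and change variables. Fubini's theorem and continuity in $\tau$ give (2.1).

To extend $F$ across $\Omega$, let $\gamma(\xi)=(\xi,i\xi^2,0,\dots,0)$, which is nonreal for $\xi\ne0$. Fix $a\in\Omega$ and a small $\varepsilon>0$. The mean of $F(\zeta+\gamma(\xi))$ over $|\xi|=\varepsilon$ is holomorphic for $\zeta$ in a small ball $U$ about $a$. If $\operatorname{Im}\zeta_2>(\operatorname{Im}\zeta_1)^2$, then no point $\zeta+\gamma(\xi)$ with $|\xi|\le\varepsilon$ is real, so the mean equals $F(\zeta)$. Since $U\setminus\mathbb R^d$ is connected, the mean extends $F$.

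By (2.1), $F(\bar\zeta)=\overline{F(\zeta)}$, and $\operatorname{Re}F(\cdot+i\varepsilon e)$ is the Poisson integral of $f$ along the lines with direction $e$. This gives (2).

If $LF=0$ on $\Omega$, then $LF=0$ on $T$. By (2), $Lf=0$ on every set $\Omega+\mathbb Re$. These sets cover $\mathbb R^d$, and $f$ has compact support, so $f=0$. This gives (3), which also follows from [9, Theorem 1.4]. $\square$

We return to $d=2$. The function $F_\ell$ is holomorphic on the plane slit along $(-\infty,\alpha]$ and $[\beta,\infty)$.

**Lemma 2.5.** *If $\ell$ is $k$-regular and (2.1) holds on $\ell$, there is a rational function $r_\ell$ with*

$$F_\ell^{(k)}(\tau)=r_\ell(\tau)\sqrt{(\tau-\alpha)(\beta-\tau)}. \tag{2.2}$$

*Proof.* Let $I$ be an open interval in one of the slits on which $f_\ell$ is a polynomial $p$ of degree less than $k$. Then $C_\ell$ continues across $I$ from either side, and the two continuations differ by $2p$. By (2.1), the boundary values of $F_\ell^{(k)}$ on the two sides of $I$ are negatives of each other. The same is true of the square root. Hence the quotient $r_\ell$ is holomorphic outside a finite set of real points. It is bounded near infinity, because $C_\ell$ is holomorphic there.

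Near an exceptional point, say $\tau=0$, formula (2.1) gives $|r_\ell(\tau)|\le A|\operatorname{Im}\tau|^{-N}$ with $N=k+2$. On the circle $|\tau|=\varepsilon$ we have $|\tau^2-\varepsilon^2|=2\varepsilon|\operatorname{Im}\tau|$. Therefore, for every $m\ge0$,

$$\oint_{|\tau|=\varepsilon}r_\ell(\tau)\,\tau^m(\tau^2-\varepsilon^2)^N\,d\tau\to0\qquad(\varepsilon\to0).$$

So the Laurent coefficient of index $-m-2N-1$ vanishes. Every singularity is thus at most a pole. $\square$

Fix $a\in\Omega$, and let $M$ be the field of germs of meromorphic functions at $a$. For a direction $e$, use coordinates $x=a+se^\perp+\tau e$. The kernel of $\partial_e$ in $M$ is the field $M_e$ of meromorphic germs in $s$ alone. Put $K_e=M_e(\tau)$. This field contains the field $\mathbb C(x)$ of rational functions, and it is closed under all partial derivatives. The next lemma is a version of the classical theorem on separately rational functions [2, Chapter IX].

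**Lemma 2.6.** *(a) If $G$ is real analytic on $\Omega$ and rational on uncountably many chords with direction $e$, then $G\in K_e$ at every $a\in\Omega$.*

*(b) If $e$ and $e'$ are not parallel, then $K_e\cap K_{e'}=\mathbb C(x)$.*

*Proof.* (a) On uncountably many of the chords, the numerator and denominator have degree at most some fixed $n$. The Wronskian in $\tau$ of $1,\tau,\dots,\tau^n,G,\tau G,\dots,\tau^nG$ vanishes on these chords. It is analytic, so it vanishes on $\Omega$. These functions are therefore linearly dependent over $M_e$, and $G\in K_e$.

(b) Take $a=0$, and take $e,e'$ as the coordinate directions. If $H\in K_e$, there is a nontrivial relation $\sum_{j\le n}(A_j(x_2)+B_j(x_2)H)x_1^j=0$ with holomorphic $A_j,B_j$. If also $H\in K_{e'}$, then $H(c,\cdot)$ is rational for all small $c\ne0$. The vectors $(c^j,c^jH(c,\cdot))_{j\le n}$ then span a proper subspace of $\mathbb C(x_2)^{2n+2}$. So the $A_j,B_j$ can be chosen rational, and $H$ is rational. $\square$

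*Proof of Theorem 2.3.* Call a direction $e$ *rich* if the lines of $\mathcal G$ parallel to $e$ have positive one-dimensional measure. By Fubini's theorem, the rich directions have positive measure, and almost every line of $\mathcal G$ has a rich direction. For rich $e$ put $u_e=\partial_e^kF$. By Lemmas 2.4–2.6, $u_e\ne0$ and $u_e^2\in K_e$.

We use the following observation twice. Let $K\subset M$ be a field closed under partial derivatives, and let $u\neq0$ satisfy $u^2\in K$. Then $\partial_ju=u\,\partial_j(u^2)/(2u^2)$, so $uK$ is closed under partial derivatives.

First, we construct a polynomial $Q$. Fix two nonparallel rich directions $e_1,e_2$, and let $W=\partial_{e_1}^k\partial_{e_2}^kF\ne0$. By the observation, $W\in u_{e_j}K_{e_j}$ for $j=1,2$. Hence $W^2\in K_{e_1}\cap K_{e_2}=\mathbb C(x)$. Since $W$ is real on $\Omega$, we can write

$$W^2=r^2Q, \tag{2.3}$$

with $r$ a real rational function and $Q$ a real square-free polynomial. This identity holds throughout $T$, and $Q\ge0$ on $\Omega$. Write $\sqrt Q=W/r$.

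Second, we show that $Q$ is quadratic. Let $e$ be rich. The function $\partial_e^kW=\partial_{e_1}^k\partial_{e_2}^ku_e$ is nonzero by Lemma 2.4(3). By the observation it lies both in $\mathbb C(x)\sqrt Q$ and in $u_eK_e$. Consequently

$$u_e\in K_e\sqrt Q\qquad\text{at every }a\in\Omega. \tag{2.4}$$

Assume that $e$ is not one of the finitely many directions in which the leading form of $Q$ vanishes. By (2.4), on all but countably many lines parallel to $e$, the quotient $u_e^2/Q$ is the square of a nonzero rational function on part of the chord. Compare this with (2.2). For almost every $\ell\in\mathcal G$ parallel to $e$, we find that $Q|_\ell\big/\big((\tau-\alpha)(\beta-\tau)\big)$ is a square in $\mathbb C(\tau)$.

On the other hand, $Q|_\ell$ has degree $\deg Q$. It is square-free for all but finitely many of these lines, because the discriminant of $Q$ in $\tau$ is a nonzero polynomial in $s$. Therefore

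$$Q|_\ell=\text{const}\cdot(\tau-\alpha)(\beta-\tau)\qquad\text{for almost every }\ell\in\mathcal G, \tag{2.5}$$

and $\deg Q=2$.

Third, we show that $E=\{Q>0\}$ is contained in $\operatorname{supp}f$. Otherwise there is a point $x^*\notin\operatorname{supp}f$ at which $Q>0$ and $r$ is finite and nonzero. Choose $e$ with $x^*\in\Omega+\mathbb Re$. By (2.3), as $\varepsilon\downarrow0$, the function $W(\cdot+i\varepsilon e)$ converges uniformly near $x^*$ to a real function without zeros. By Lemma 2.4(2), its real part converges to $\partial_{e_1}^k\partial_{e_2}^kf=0$ there as a distribution. This is a contradiction.

So $E$ is nonempty and bounded. Since $Q$ is quadratic, $E$ is an ellipse. It contains $\Omega$ because $Q\ge0$ on the open set $\Omega$. Now (2.5) finishes the proof. $\square$

**Corollary 2.7.** *Let $\Omega$ be a convex polygon, and let $S$ be any open strip that meets $\Omega$. If $f_1,f_2\in L^1_c$ have the form (1.1) on $S\setminus\Omega$ and have the same ROI data, then $f_1=f_2$ almost everywhere.*

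*Proof.* Take a disk containing $\Omega$ and both supports. The lines that meet $\Omega$ and stay in $S$ within this disk have positive measure. Almost all of them are $k$-regular for $f_1-f_2$, for one $k$. The boundary of an ellipse meets $\partial\Omega$ in a finite set, so the conclusion of Theorem 2.3 cannot hold. $\square$

**Corollary 2.8.** *Let $\Omega\subset\mathbb R^d$, $d\geq3$. There is a nonzero null function for which almost every line meeting $\Omega$ is $k$-regular if and only if $\Omega$ is an ellipsoid.*

*Proof.* For a ball, the radial formulas of Example 2.1 work in every dimension. Conversely, let $f$ be such a function. By Lemma 2.4 it is analytic and nonzero in $\Omega$. By Fubini's theorem, its restriction to almost every two-plane meeting $\Omega$ is a nonzero null function with almost all lines $k$-regular. As in the proof of Theorem 2.2, the section of $\Omega$ by that plane is an ellipse. By continuity all plane sections are ellipses. A convex body whose plane sections through an interior point are all ellipses is an ellipsoid [5, (16.12)]. $\square$

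*Remark 2.9.* In Theorem 2.2, polynomials cannot be replaced by algebraic functions. If $\Omega\subset\{|x|<L\}$ and $L<L'$, then $(L^2-|x|^2)_+^{-1/2}-(L'^2-|x|^2)_+^{-1/2}$ is a null function for $\Omega$.

## 3. THE SETUP FOR A CIRCULAR REGION

After an affine change of variables, the exceptional ROI is $B$. We now introduce the functions from which its null functions are built. Consider the quadric

$$X=\{(\zeta,y)\in\mathbb C^2\times\mathbb C:\ y^2=\zeta_1^2+\zeta_2^2-1\},$$

its projective closure $\overline X$, and the involution $\sigma(\zeta,y)=(\zeta,-y)$.

Let $\ell=se^\perp+\mathbb Re$ with $|s|<1$, and put $\delta^2=1-s^2$. Above $\ell$ lies the conic $\tilde\ell\subset\overline X$ with equation $y^2=\tau^2-\delta^2$. Its real points are a hyperbola and two points at infinity.

On $T$ the function $\rho$ omits $(-\infty,0]$, so $\sqrt\rho$ is holomorphic there. The part of $X$ above $T$ consists of the two sheets $X_\pm=\{y=\pm i\sqrt\rho\}$. The points of $\tilde\ell$ outside $X_+\cup X_-$ are exactly its real points.

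**Definition 3.1.** A real polynomial $P(x_1,x_2,y)$ of degree $n\ge1$ is *admissible* if, for every line $\ell$ meeting $B$, it has exactly $2n$ zeros, counted with multiplicity, on the real hyperbola above $\ell$.

By Bézout's theorem these are all of its zeros on $\tilde\ell$. Thus $P$ has no zeros on $X_\pm$. Also $P_n(e,\pm1)\ne0$ for $e\in S^1$, where $P_m$ denotes the homogeneous part of degree $m$. In particular, the zeros of $P$ on the real hyperboloid form a bounded set. Define two functions on $S^1$ by

$$\lambda_P(e)=\log\Big|\frac{P_n(e,1)}{P_n(e,-1)}\Big|,\qquad \mu_P(e)=\frac{P_{n-1}(e,1)}{P_n(e,1)}-\frac{P_{n-1}(e,-1)}{P_n(e,-1)} .$$

Since $T$ is star-shaped, there is a holomorphic function

$$\Theta_P(\zeta)=\frac1{\pi i}\log\frac{P(\zeta,i\sqrt\rho)}{P(\zeta,-i\sqrt\rho)}-m_P$$

on $T$, where the integer $m_P$ will be fixed shortly. It is real on $B$, where it equals $\frac2\pi\arg P(x,i\sqrt\rho)$ up to a constant.

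Let $\tau\to\infty$ in the upper half-plane. Then $i\sqrt\rho=\tau+O(1/\tau)$ on $\ell$, and expanding $P$ gives

$$\Theta_P(se^\perp+\tau e)=\frac1{\pi i}\Big(\lambda_P(e)+\frac{\mu_P(e)+s\lambda_P'(e)}\tau\Big)+O(\tau^{-2}) \tag{3.1}$$

up to an additive integer. The prime denotes the derivative along $S^1$ in the direction $e^\perp$. The integer depends continuously on $(e,s)\in S^1\times(-1,1)$, so it is constant. We choose $m_P$ to make it zero.

For $|x|>1$, let $N_P^\pm(x)$ be the number of zeros $t>1$, with multiplicity, of $t\mapsto P\big(tx,\pm\sqrt{t^2|x|^2-1}\big)$. Set

$$g_P(x)=\begin{cases}\Theta_P(x),&|x|<1,\\ N_P^+(x)-N_P^-(x),&|x|>1.\end{cases}$$

**Lemma 3.2.** *The function $g_P$ is bounded, compactly supported and PC outside $B$. For every line $x_0+\mathbb Re$ meeting $B$ and all but finitely many real $t$,*

$$\operatorname{Re}\Theta_P\big(x_0+(t+i0)e\big)=g_P(x_0+te).$$

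*Proof.* On $X$ we can write $P=p(\zeta)+yq(\zeta)$ with $\deg p\le n$ and $\deg q\le n-1$. On a radius of $B$, the real part $p$ of $P(x,i\sqrt\rho)$ has at most $n$ zeros or vanishes identically. So $\Theta_P$ is bounded on $B$.

The zeros of $P$ on $\tilde\ell$ are real and finite, and they vary continuously with $\ell$. Hence $N_P^\pm$ are locally constant off the bounded algebraic curve

$$\Gamma_P=\{x\in\mathbb R^2:\ p^2+\rho q^2=0\},$$

and they vanish for large $|x|$. This proves the first assertion.

Let $|x|>1$ and $x\notin\Gamma_P$. Approach $x$ from infinity along the upper edge of the radial line through $x$. By (3.1), $\operatorname{Re}\Theta_P$ starts at $0$. It increases by $1$ at each zero of the numerator and decreases by $1$ at each zero of the denominator, counted with multiplicity. This proves the formula for the radial direction.

The vectors $b$ for which $x+\mathbb Rb$ meets $B$ form two opposite convex cones. On each cone, the limit of $\operatorname{Re}\Theta_P(x+i\varepsilon b)$ as $\varepsilon\downarrow0$ is an integer, and the convergence is locally uniform in $b$. So the limit is constant on each cone. The two constants agree because $\Theta_P(\bar\zeta)=\overline{\Theta_P(\zeta)}$. $\square$

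## 4. THE NULL FUNCTIONS OF A CIRCULAR REGION

**Theorem 4.1.** *For $f\in L^1_c(\mathbb R^2)$ the following are equivalent.*

*(a) $f$ is a null function for $B$ and is PC outside $B$.*

*(b) $f$ is a null function for $B$, and some set of lines of positive measure is $1$-regular for $f$.*

*(c) There are admissible polynomials $P^1,\dots,P^J$, $J\geq0$, and real numbers $a_j$ and $c$ such that*

$$f=\sum_ja_j\,g_{P^j}+c\,\rho^{-1/2}\chi_B\qquad\text{almost everywhere,} \tag{4.1}$$

$$\sum_ja_j\lambda_{P^j}\equiv0,\qquad\sum_ja_j\mu_{P^j}\equiv\pi c\qquad\text{on }S^1. \tag{4.2}$$

*The representation can be chosen so that all $a_j\neq0$ and, on almost every line meeting $B$, the jumps of $f$ outside $\overline B$ consist of $2\deg P^j$ jumps of size $|a_j|$ on $\Gamma_{P^j}$ for each $j$, all at distinct points.*

*Proof.* Clearly (a) implies (b).

Assume (c), and put $F=\sum a_j\Theta_{P^j}+c/\sqrt\rho$. On a line meeting $B$ we have $c/\sqrt\rho=ic/\tau+O(\tau^{-3})$ in the upper half-plane. By (3.1) and (4.2), $F_\ell(\tau)=O(\tau^{-2})$ there. The function $F_\ell$ is continuous up to the real axis except at finitely many points $t_0$, where it is $O(|\tau-t_0|^{-1/2})$. Cauchy's theorem gives $\int F_\ell(t+i0)\,dt=0$. By Lemma 3.2, the real part of this integral is $Rf(\ell)$. So (a) holds.

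Now assume (b) with $f\ne0$, and let $F$ be given by Lemma 2.4. We prove (c) in four steps.

*Step 1: $dF$ is a rational form on $X$.* Apply the proof of Theorem 2.3 with $k=1$. The boundaries of $E$ and $B$ share infinitely many points, so $E=B$, and we may take $Q=\rho$.

For nonparallel rich $e,e'$, formula (2.4) and Lemma 2.6(b) give

$$\partial_e\partial_{e'}F/\sqrt\rho\in K_e\cap K_{e'}=\mathbb C(x).$$

The three operators $\partial_e\partial_{e'}$ formed from three rich directions span all homogeneous operators of second order. So every second derivative of $F$ lies in $\mathbb C(x)\sqrt\rho$.

For rich $e$, the function $v=\partial_eF/\sqrt\rho\in K_e$ therefore satisfies

$$\partial_ev+\frac{\partial_e\rho}{2\rho}\,v=G,\qquad G\in\mathbb C(x). \tag{4.3}$$

Let $D$ be the product of $\rho$ and a denominator of $G$. Regard $v$ as a rational function of $\tau$ over the algebraic closure of $M_e$. By (4.3), its poles are roots of $D$. Hence $v=A/D^N$ for some $N$ and some $A\in M_e[\tau]$, and (4.3) is a linear system over $\mathbb C(s)$ for the coefficients of $A$.

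This system has only one solution. Indeed, a nonzero solution $v_0\in K_e$ of the homogeneous equation would give $v_0^2\rho\in M_e$, which is impossible because $\rho$ has simple roots in $\tau$. So the coefficients of $A$ lie in $\mathbb C(s)$, and $v$ is rational.

Using two rich directions, we conclude that $dF$ is the restriction to $X_+$ of a closed rational one-form $\eta$ on $\overline X$ with $\sigma^*\eta=-\eta$. This form is holomorphic on $X_+\cup X_-$.

*Step 2: the poles of $\eta$.* Let $\ell$ be a line on which (2.1) holds. On the sheet of $\tilde\ell$ over $\mathbb C\setminus[-\delta,\delta]$ where $y\sim\tau$, we have $\eta=C_\ell'(\tau)\,d\tau$. On the other sheet, $\eta=-C_\ell'(\tau)\,d\tau$. So if $\operatorname{supp}f\subset\{|x|\le r_0\}$ with $r_0>1$, then $\eta|_{\tilde\ell}$ is holomorphic for $|\tau|>r_0$, including at infinity.

Suppose that $\ell$ is also $1$-regular. Then the poles of $\eta|_{\tilde\ell}$ with $y\ne0$ are simple. They lie above the jumps of $f_\ell$, and their residues are $\pm(\text{jump})/(\pi i)$. At the two points with $y=0$, formula (2.2) shows that $F_\ell$ is a constant plus a Laurent series in odd powers of $y$. Since $F_\ell=f_\ell$ is integrable on the chord, no power below $y^{-1}$ occurs. So the pole of $\eta|_{\tilde\ell}$ there is at most double and has no residue.

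Near a general point of an irreducible polar curve $\{u=0\}$, a closed meromorphic form can be written as $\kappa\,du/u+d(g/u^m)$. Here $\kappa$ is constant along the curve, and $g$ is holomorphic and, if $m\ge1$, nonvanishing. Thus restriction to a transversal curve preserves the order of the pole and the residue.

The conics $\tilde\ell$ are hyperplane sections belonging to a linear system without base points. By Bertini's theorem, for almost every $\ell$ the conic $\tilde\ell$ meets each polar curve, does so transversally, and avoids any prescribed finite set. Choosing such an $\ell$ that is $1$-regular, we obtain three facts.

- The curve at infinity is not a polar curve.
- Along $Y=\{y=0\}$ the pole is at most double and has no residue.
- Along every other polar curve the pole is simple, with residue $a/(\pi i)$ for some real $a\neq0$.

*Step 3: each polar curve $Z\ne Y$ is cut out by an admissible polynomial.* The curve $Z$ misses $X_\pm$, so it meets every $\tilde\ell$ only in real points. In particular it has infinitely many real points. By Step 2, the points of $Z\cap\tilde\ell$ satisfy $|\tau|\le r_0$ for almost every $\ell$. By continuity this holds for every $\ell$ meeting $B$. Every real point at infinity lies on some $\tilde\ell$, so $Z$ contains none of them.

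Identify $\overline X$ with $\mathbb P^1\times\mathbb P^1$ by

$$\zeta_1+i\zeta_2=\frac{2z}{1+zw},\qquad\zeta_1-i\zeta_2=\frac{2w}{1+zw},\qquad y=i\,\frac{1-zw}{1+zw}.$$

Complex conjugation becomes $(z,w)\mapsto(1/\bar z,1/\bar w)$, and the real points form the torus $|z|=|w|=1$. Let $Z$ be defined by the irreducible polynomial $\phi(z,w)$ of bidegree $(m,n)$. Since $Z$ is invariant under conjugation, $\phi=\kappa z^mw^n\bar\phi$ on the torus, for a constant $\kappa$ of modulus one.

The real points at infinity form the loop $(z,-\bar z)$, $|z|=1$. On this loop $\phi\ne0$ and $\phi/\bar\phi=\pm\kappa z^{m-n}$. So $\phi$ has winding number $(m-n)/2$ along it. The loop bounds the disk $(z,-\bar z)$, $|z|<1$. The points of this disk have $\zeta\in i\mathbb R^2\subset T$, so $\phi$ has no zeros on it. Therefore $m=n$.

The functions $1,z,w,zw$, divided by $1+zw$, are affine in $(\zeta,y)$. Hence $P=\phi/(1+zw)^n$ is a polynomial of degree $n$ in $(\zeta,y)$ that cuts out $Z$. On the torus $P=\kappa\bar P$, so after multiplication by a constant we may take $P$ with real coefficients. Its $2n$ zeros on each $\tilde\ell$ are real and finite. Thus $P$ is admissible.

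*Step 4: the formula.* Since $\sigma^*\eta=-\eta$, the polar curves other than $Y$ come in pairs $Z_j\ne\sigma Z_j$, with residues $\pm a_j/(\pi i)$. Let $P^j$ cut out $Z_j$. The closed form $\eta-\sum a_j\,d\Theta_{P^j}$ has poles only along the smooth conic $Y$. They are at most double and have no residue.

As $\overline X$ is simply connected, this form is the differential of a meromorphic function with at most a simple pole along the hyperplane section $Y$. Such a function is an affine function of $(\zeta,y)$ divided by $y$. Thus

$$F=\sum_ja_j\Theta_{P^j}+c_0+\frac{c+\nu\cdot\zeta}{\sqrt\rho}.$$

The constants $c_0,c$ and the vector $\nu$ are real, because $F$ and the $\Theta_{P^j}$ are real on $B$.

For almost every line we have $\int f_\ell\,dt=0$, so $F_\ell(\tau)=O(\tau^{-2})$. Comparing constant terms with (3.1) gives

$$c_0=0,\qquad\sum_ja_j\lambda_{P^j}(e)=\pi\,\nu\cdot e .$$

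Write $e=(\cos\theta,\sin\theta)$ and $\xi=e^{i\theta}$. Each $\lambda_{P^j}$ is the logarithm of a rational function of $\xi$. So its $\theta$-derivative is a rational function of $\xi$ that is bounded at $\xi=0$. The $\theta$-derivative of $\nu\cdot e$ has a pole at $\xi=0$ unless $\nu=0$. Hence $\nu=0$, which gives the first condition in (4.2). The coefficient of $1/\tau$ gives the second. Formula (4.1) now follows from Lemmas 2.4(2) and 3.2.

In particular $f$ is PC outside $B$, so Step 2 applies to almost every line. On such a line, the jumps outside $\overline B$ correspond bijectively to the points of $\tilde\ell\cap\bigcup_jZ_j$. This proves the last assertion. $\square$

## 5. EXAMPLES AND CONSEQUENCES

### 5.1. Null functions without symmetry

The polynomial $P=h-y$ is admissible, with $\lambda_P=0$ and $\mu_P=-2h$. It reproduces $f_h$ from Example 2.1. There are also examples with no rotational symmetry. The next one resembles the alternately charged layers in Arnold's extension of Newton's shell theorem [1].

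**Example 5.1.** Take any two ellipses $E_j=\{q_j>0\}$, with $q_j$ quadratic, $\overline B\subset E_1$ and $\overline{E_1}\subset E_2$. They need not be concentric or similar. Put $p=q_1q_2$ and $P=p-\varepsilon y$.

On every line meeting $\overline B$, the polynomial $p$ has four simple zeros outside $\overline B$. So it has eight simple zeros on the hyperbola above the line. By compactness, $P$ is admissible for small $\varepsilon>0$. Its parts of degrees $4$ and $3$ do not involve $y$, so $\lambda_P=\mu_P=0$. Hence $g_P$ is a null function.

The set $\{p^2<\varepsilon^2(|x|^2-1)\}$ consists of a thin band $A_1$ around $\partial E_1$ and a thin band $A_2$ around $\partial E_2$. Counting zeros along rays gives $g_P=\chi_{A_2}-\chi_{A_1}$ outside $B$. Inside $B$, the additive constant in $\Theta_P$ is fixed by continuity across $\partial B$. It follows that the two nonnegative functions

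$$\chi_{A_2}\qquad\text{and}\qquad\chi_{A_1}+\frac2\pi\arctan\Big(\frac{\varepsilon\sqrt\rho}{p}\Big)\chi_B$$

have the same integral over every line that meets $B$.

### 5.2. Haar exteriors

The next result covers exteriors that are finite sums of Haar wavelets, as in the spaces $\mathrm{PCH}_N$ of [11]. The function in the ROI remains unrestricted.

**Corollary 5.2.** *Let $\Omega\subset\mathbb R^2$ be any bounded open convex set. Suppose that, outside $\Omega$, the functions $f_1,f_2\in L^1_c$ agree with finite linear combinations of characteristic functions of polygons. If they have the same ROI data, then $f_1=f_2$ almost everywhere.*

*Proof.* By Theorem 2.2 we may assume $\Omega=B$. Represent $f_1-f_2$ as in the last assertion of Theorem 4.1. If $J\geq1$, then almost every line meeting $B$ contains a point of $\Gamma_{P^1}$ that lies on an edge of one of the polygons. So $\Gamma_{P^1}$ meets some edge in infinitely many points, and hence contains a whole line. This is impossible, since $\Gamma_{P^1}$ is bounded. Thus $J=0$, and (4.2) gives $c=0$. $\square$

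### 5.3. Homogeneous bodies of unknown shape

**Theorem 5.3.** *Let $f\ne0$ be a square integrable null function for $B$ that is PC and integer-valued outside $B$. Then, on almost every line meeting $B$, the sizes of the jumps of $f$ outside $\overline B$ add up to at least $6$. The number $6$ cannot be increased.*

*Proof.* Use the representation in the last assertion of Theorem 4.1. The $a_j$ are integers. Also $c=0$, because the $g_{P^j}$ are bounded and $\rho^{-1/2}\notin L^2(B)$. Since $f\ne0$, we have $J\ge1$.

The assignments $P\mapsto g_P,\lambda_P,\mu_P$ turn products into sums, and they change sign when $P$ is replaced by $P\circ\sigma$. Therefore $f=g_P$ for a single admissible $P$ of degree $n=\sum|a_j|\deg P^j$, with $\lambda_P=\mu_P=0$. The jumps add up to $2n$, so we must exclude $n=1$ and $n=2$.

Write $P=p+yq$ on $X$, as in Lemma 3.2. This does not change $\lambda_P$ or $\mu_P$. The condition $\lambda_P=0$ says that $p_nq_{n-1}=0$ on $S^1$. So one of the forms $p_n$, $q_{n-1}$ vanishes identically. The other has no zero on $S^1$ and therefore has even degree.

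- If $n=1$, then $P=p_0+q_0y$ and $\mu_P=2p_0/q_0$. So $p_0=0$.
- If $n=2$, then $P=p+q_0y$ and $\mu_P=2q_0/p_2$. So $q_0=0$.

In both cases $P\circ\sigma=\pm P$. Hence $g_P=0$, a contradiction.

For sharpness, take $0<h<h'$ in Example 2.1. The function $f_h+f_{h'}-f_{h+h'}$ is bounded and has six unit jumps outside $\overline B$ on every line meeting $B$. $\square$

**Corollary 5.4.** *Let $\Omega\subset\mathbb R^2$ be any bounded open convex set, and let $\kappa>0$. Suppose $f_1,f_2\in L^2(\mathbb R^2)$ are real-valued and $f_j=\kappa\chi_{K_j}$ outside $\Omega$, where $K_1,K_2$ are compact convex sets. If $f_1$ and $f_2$ have the same ROI data, then $f_1=f_2$ almost everywhere.*

*Proof.* By Theorem 2.2 we may assume $\Omega=B$. On any line, the jumps of $(f_1-f_2)/\kappa$ outside $\overline B$ add up to at most $4$. Apply Theorem 5.3. $\square$

For $\Omega=B$, none of the three main hypotheses can be dropped. The null function $f_h-f_{h'}$ shows that $L^2$ cannot be replaced by $L^1$. The null function $h'f_h-hf_{h'}$ shows that the density must be the same for both bodies. Example 5.1 shows that convexity cannot be omitted.

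## 6. CONCLUSIONS

For a bounded convex ROI, a piecewise polynomial model of the exterior can replace all prior information about the interior, unless the ROI is an ellipse. For an ellipse and a PC exterior, Theorem 4.1 describes the remaining ambiguity exactly. That ambiguity disappears for polygonal exteriors and, among square integrable functions, for convex exteriors of known constant density.

These are uniqueness results for continuous, exact data. We have not proved stability estimates or treated sampled data. We have also not classified the null functions of an ellipse whose exteriors are piecewise polynomial of positive degree.
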